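\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\holds}{\trianglerighteq}
\newcommand{\att}[1]{\langle #1 \rangle}

\title{Planar edge-dominance games without on-path pure equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an edge-dominance game, two players move simultaneously in an oriented graph,
and a player scores by standing at a parent of the other.
Arthaud, Orzech and Rinard conjectured that every strongly connected planar graph
of undirected girth at least $4$ supports one of three kinds of on-path pure
equilibria: static, $2$-chase or walking together.
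We disprove this conjecture.
We construct strongly connected planar graphs of girth $5$, the first of them on
$58$ vertices, that have no on-path pure equilibrium of any kind, for any discount
factor and any initial position.
No strongly connected example of larger girth exists, and deleting one vertex makes
our graphs outerplanar.
We also show that the conjecture holds for plane graphs with no separating cycle of
length $4$ or $5$.
More generally, a strongly connected graph of girth at least $4$ has a walking
together equilibrium whenever it embeds in a surface so that all of its $4$-cycles
and $5$-cycles bound faces.
\end{abstract}

\section{Introduction}
Two players occupy vertices of an oriented graph $G$.
In every round they choose at the same time whether to stay or to cross an edge, in
either direction.
After each round the game continues with probability $\delta\in(0,1)$.
When it stops, a player who stands at a parent of the opponent receives one unit
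from the opponent, and if the players are not adjacent nothing is paid.
Arthaud, Orzech and Rinard~\cite{AOR} introduced these \emph{edge-dominance games}
as a model of positional conflict and of competition between firms that can change
their products only gradually.

A central question of~\cite{AOR} is whether such a conflict can settle into a
predictable stalemate.
Formally, an equilibrium is \emph{on-path pure} if nobody randomizes as long as
nobody has deviated.
Three kinds are singled out there.
The players may stand still (\emph{static}), one may follow two steps behind the
other (\emph{$2$-chase}), or they may travel on the same vertex
(\emph{walking together}).
The directed triangle is rock-paper-scissors and has none of these.
All three exist in strongly connected graphs of undirected girth at least
$6$~\cite[Theorem~4.1]{AOR}, and the last two exist in strongly connected
outerplanar graphs of girth at least $4$~\cite[Theorem~7.2]{AOR}.
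This led to the conjecture~\cite[Conjecture~1]{AOR} that \emph{at least one of the
three exists in every strongly connected planar graph of girth at least $4$}.

\subsection{Results and techniques}
\paragraph{Main result}
The conjecture is false.
It cannot be repaired by allowing other kinds of on-path pure equilibria, by
restricting the discount factor, or by forbidding $4$-cycles.

\begin{thm}[Short version of Theorem~\ref{thm:main}]
There are infinitely many strongly connected planar oriented graphs of undirected
girth $5$ that have no on-path pure equilibrium, for any $\delta\in(0,1)$ and any
initial position.
Each of them becomes outerplanar when one vertex is deleted.
\end{thm}

The graphs therefore lie just outside both of the classes above.
In particular, $6$ is exactly the girth from which strong connectivity guarantees an
on-path pure equilibrium, with or without planarity.

The construction is a long directed cycle, the \emph{ring}, joined by short paths to
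a \emph{hub}.
On the ring it is better to be behind the opponent, and a player at the hub can
always land behind the opponent.
One ring vertex is adjacent to the hub.
When the player in front passes this vertex, the follower must either step aside to
guard the hub, which costs two rounds, or risk being overtaken.

The difficulty is that deviations may be punished by mixed strategies.
We therefore have to control the values of a stochastic game, for all $\delta$ at
once.
We determine their signs without computing them.
Weak inequalities come from a strategy that follows the opponent around the ring,
together with a strategy-stealing argument that deals with the rounds lost on each
lap.
Strict inequalities come from ruling out the opponent's moves one group at a time.
A continuity argument in $\delta$ shows that it never pays to be dominated now in
return for later gains.

\paragraph{Graphs whose small cycles are faces}
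Our second result shows that every planar counterexample needs a separating small
cycle.

\begin{thm}[Short version of Theorem~\ref{thm:faces}]
Let $G$ be strongly connected, of undirected girth at least $4$, and embedded in a
surface so that every undirected cycle of length $4$ or $5$ bounds a face.
Then $G$ has a walking together equilibrium for every $\delta\in(0,1)$.
\end{thm}

Both outerplanar graphs of girth at least $4$ and graphs of girth at least $6$ have
such embeddings.
The proof deletes vertices at which a player can be cornered, and shows that a
directed cycle survives.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the game and three general lemmas.
Section~\ref{sec:graph} gives the construction.
Sections~\ref{sec:safe} and~\ref{sec:win} find its safe and winning positions, and
Section~\ref{sec:nopure} completes the proof of the main result.
Section~\ref{sec:faces} proves the positive result and depends only on
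Section~\ref{sec:prelim}.

\subsection{Related work}
\paragraph{Edge-dominance games}
The closest results are the three constructions of~\cite[Section~6]{AOR}, each of
which is shown to lack one of the three kinds of equilibria.
The two that lack walking together or $2$-chase equilibria are nonplanar and are
analyzed for $\delta$ below about $0.682$.
The first of these two has a central vertex with many parents, none of which is a
safe choice, and our hub borrows this idea.
We know of no earlier strongly connected triangle-free graph, planar or not, that has
been shown to lack all three kinds.

\paragraph{Pursuit-evasion games}
The deletion process of Section~\ref{sec:faces} is modeled on the dismantling of
cop-win graphs by Quilliot~\cite{Qui} and by Nowakowski and Winkler~\cite{NW}.
Variants of cops and robbers in which either side can capture are studied
in~\cite{BFG,SQTG}.
In all of these games the players take turns, so randomization plays no role.

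\paragraph{Stochastic games}
We use Shapley's theory of discounted games~\cite{Sha}.
Lemma~\ref{lmm:attack} is an elementary relative of the ranking of moves used by
de~Alfaro, Henzinger and Kupferman~\cite{AHK} for concurrent reachability games.
It extends the argument for the directed $3$-path in~\cite[Lemma~2.5]{AOR}.

\section{Preliminaries}\label{sec:prelim}
Let $G=(V,E)$ be a finite oriented graph with at least two vertices.
If $u\to v$, then $u$ is a \textbf{parent} of $v$ and $v$ is a \textbf{child} of
$u$.
Adjacency and girth refer to the underlying undirected graph, and $N[u]$ consists of
$u$ and its neighbors.
Put $r(u,v)=1$ if $u\to v$, $r(u,v)=-1$ if $v\to u$, and $r(u,v)=0$ otherwise.
From the position $(x_t,y_t)$ the players independently choose $x_{t+1}\in N[x_t]$
and $y_{t+1}\in N[y_t]$.
The first player maximizes, and the second minimizes, the expectation of
$\sum_{t\ge0}\delta^t r(x_t,y_t)$.
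This is the payoff of~\cite{AOR} divided by $1-\delta$.

Let $W(u,v)$ be the value of the game started at $(u,v)$.
By~\cite{Sha}, $W$ is the unique solution of
\[
 W(u,v)=r(u,v)+\delta\,C(u,v),\qquad
 C(u,v)=\operatorname{val}\bigl(W(u',v')\bigr)_{u'\in N[u],\,v'\in N[v]},
\]
where $\operatorname{val}$ is the value of a matrix game.
We call this matrix the \textbf{local game} at $(u,v)$.
The function $W$ is continuous in $\delta$.
By symmetry $W(u,v)=-W(v,u)$, and so $W(u,u)=C(u,u)=0$.
As in~\cite{AOR}, $G$ is \textbf{edge-decisive} if $W(u,v)>0$ whenever $u\to v$.

Choosing optimal mixed moves in all local games gives a Nash equilibrium.
Conversely, in any equilibrium both players use optimal mixed moves of the local game
after every history of positive probability.
We allow strategies to depend on the history.
This covers the memoryless equilibria of~\cite{AOR}, because a memoryless strategy
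has a memoryless best response.

\subsection{Safe moves and attacks}
\begin{defi}
A vertex $u$ \textbf{holds} $y$, written $u\holds y$, if $W(u,y')\ge0$ for all
$y'\in N[y]$.
\end{defi}
If some vertex of $N[x]$ holds $y$, then $C(x,y)\ge0$.

\begin{lmm}\label{lmm:safe}
Let $S\subseteq V^2$.
Suppose that for all $(u,y)\in S$ and $y'\in N[y]$, either $W(u,y')\ge0$, or $y'$ is
not a parent of $u$ and $(u',y')\in S$ for some $u'\in N[u]$.
Then $u\holds y$ for all $(u,y)\in S$.
\end{lmm}
\begin{proof}
Let $\mu$ be the least of these values $W(u,y')$.
If $\mu<0$, the second alternative applies at a minimizer, and the move $u'$ gives
$\mu\ge\delta\mu$, which is false.
\end{proof}

\begin{lmm}\label{lmm:attack}
Let $u_1,\dots,u_k\in N[x]$, and let $Y_1,\dots,Y_k$ partition $N[y]$.
Suppose that, for each $l$, $W(u_l,\cdot)$ is positive on $Y_l$ and nonnegative on
$Y_{l+1}\cup\dots\cup Y_k$.
Then $C(x,y)>0$.
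In particular, $W(x,y)>0$ if $y$ is not a parent of $x$.
\end{lmm}
\begin{proof}
Take an optimal mixed move of the second player, and let $Y_l$ be the first set to
which it gives positive probability.
Against this mixed move, $u_l$ earns a positive amount.
\end{proof}

We call such data an \textbf{attack} at $(x,y)$ and write it as
$\att{u_1:Y_1;\ \dots;\ u_k:Y_k}$.
The symbol $*$ stands for all vertices of $N[y]$ not listed elsewhere.
Listed vertices outside $N[y]$ are ignored, and a term whose set is then empty is
dropped.

\subsection{On-path pure equilibria}
An equilibrium is \textbf{on-path pure} if a single play has probability $1$.
Following~\cite[Definition~2.3]{AOR}, it is \textbf{static} if almost surely the
position is eventually constant.
It is a \textbf{walking together} (WT) equilibrium if almost surely
$x_t=y_t\ne x_{t+1}$ for all $t$, and a \textbf{$2$-chase} equilibrium if almost
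surely $x_{t+2}=y_t$ for all $t$.
Read literally, the definitions of static and $2$-chase equilibria permit some
randomization on the path, and we cover that case too.

A \textbf{saddle sequence} is an infinite sequence of positions in which
$(x_{t+1},y_{t+1})$ is a pure saddle point of the local game at $(x_t,y_t)$, for
every $t$.
Note that if $p\in N[u]$ and $p\holds u$, then $(p,p)$ is a saddle point at $(u,u)$.

\begin{lmm}\label{lmm:reduce}
Suppose that $G$ is triangle-free and edge-decisive, that every vertex has a parent,
and that there is no saddle sequence.
Then in every equilibrium, almost surely, some player randomizes in every window of
$|V|^2$ consecutive rounds.
Moreover, there is no static, WT or $2$-chase equilibrium.
\end{lmm}
\begin{proof}
A round without randomization is played at a saddle point.
After $|V|^2$ such rounds in a row some position has repeated, and this gives a
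periodic saddle sequence.
The first claim follows.
It excludes WT equilibria, because independent moves that agree almost surely are
deterministic.

In a static equilibrium, some finite history followed by staying forever has positive
probability.
Along this play the probabilities of staying tend to $1$.
Optimal mixed moves form a closed set, so staying is a saddle point, and there is a
constant saddle sequence.

In a $2$-chase equilibrium, fix a play all of whose prefixes have positive
probability.
For $t\ge1$ the move $x_{t+1}=y_{t-1}$ is deterministic, and therefore
\[
 \kappa_t:=C(y_t,x_t)=\max_{w\in N[y_t]}W(w,y_{t-1})=W(y_{t+1},y_{t-1})
 =r(y_{t+1},y_{t-1})+\delta\kappa_{t+1}.
\]
Suppose that $y_{t-1}=y_t=u$.
Then $y_{t+1}$ is a parent $p$ of $u$, and $\kappa_{t+1}\ge W(p,u)=\kappa_t$.
Hence $W(p,u)\ge1/(1-\delta)$.
This is impossible, since the player at $u$ can randomize between $u$ and $p$, which
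have no common parent.
So the chased player never stays, and $y_{t+1}$ is never adjacent to $y_{t-1}$.
As the $\kappa_t$ are bounded, they all vanish, which means $y_{t-1}\holds y_t$.
Letting both players traverse a closed subwalk of $(y_t)$ backwards gives a saddle
sequence.
\end{proof}

\section{A planar construction of girth $5$}\label{sec:graph}
\begin{defi}
Let $m\ge10$ and $n=2m$.
The graph $G_m$ consists of the directed cycle $v_0\to v_1\to\dots\to v_{n-1}\to v_0$,
called the \textbf{ring}, a vertex $h$, called the \textbf{hub}, and the paths
\begin{align*}
 &v_0\to h\to q\to z\to v_1,\\
 &v_{j-1}\to a_j\to b_j\to e_j\to v_j,\qquad a_j\to c_j\to h,\qquad e_j\to h
   &&(2\le j\le7),\\
 &v_j\to e_j\to h &&(8\le j\le n-2).
\end{align*}
It has $4m+18$ vertices; see Figure~\ref{fig:G}.
Subscripts are read modulo $n$.
\end{defi}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
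  p/.style={circle,draw,inner sep=0pt,minimum size=17pt,font=\scriptsize}]
\node[p] (vm) at (-1.3,0) {$v_{-1}$};
\node[p] (v0) at (0,0) {$v_0$};
\node[p] (v1) at (2,0) {$v_1$};
\node[p] (v2) at (5,0) {$v_2$};
\node[p] (v3) at (8,0) {$v_3$};
\node[p] (v8) at (10,0) {$v_8$};
\node[p] (v9) at (11.3,0) {$v_9$};
\node[p] (h) at (5,4.6) {$h$};
\node[p] (q) at (2.1,2.2) {$q$};
\node[p] (z) at (1.8,1.1) {$z$};
\node[p] (a2) at (3,1.1) {$a_2$};
\node[p] (b2) at (4,1.1) {$b_2$};
\node[p] (e2) at (5,1.1) {$e_2$};
\node[p] (c2) at (3.4,2.2) {$c_2$};
\node[p] (a3) at (6,1.1) {$a_3$};
\node[p] (b3) at (7,1.1) {$b_3$};
\node[p] (e3) at (8,1.1) {$e_3$};
\node[p] (c3) at (5.9,2.2) {$c_3$};
\node[p] (e8) at (10,1.1) {$e_8$};
\node[p] (e9) at (11.3,1.1) {$e_9$};
\foreach \x/\y in {vm/v0,v0/v1,v1/v2,v2/v3,v8/v9,h/q,q/z,z/v1,v1/a2,a2/b2,b2/e2,e2/v2,a2/c2,c2/h,e2/h,v2/a3,a3/b3,b3/e3,e3/v3,a3/c3,c3/h,e3/h,v8/e8,e8/h,v9/e9,e9/h}
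  {\draw[->] (\x) -- (\y);}
\draw[->] (v0) to[bend left=30] (h);
\draw[->,dashed] (v3) -- (v8);
\draw[->,dashed] (v9) -- (12.4,0);
\draw[->,dashed] (-2.4,0) -- (vm);
\end{tikzpicture}
\caption{Part of $G_m$, with the ring drawn as a line.}\label{fig:G}
\end{figure}

\begin{thm}\label{thm:main}
For $m\ge10$, the graph $G_m$ is strongly connected and planar, it has girth $5$, and
$G_m-h$ is outerplanar.
For every $\delta\in(0,1)$, every initial position and every Nash equilibrium, almost
surely some player randomizes in every window of $(4m+18)^2$ consecutive rounds.
There is no on-path pure equilibrium, and no static, WT or $2$-chase equilibrium.
\end{thm}

We check the structural claims now.
Every vertex can reach the ring and can be reached from it.
The graph $G_m-h$ is a cycle with six noncrossing chords $v_{j-1}v_j$ and some pendant
paths, so it is outerplanar and has girth $5$.
Placing $h$ in its outer face shows that $G_m$ is planar.
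The neighbors of $h$ have pairwise disjoint closed neighborhoods in $G_m-h$, so cycles
through $h$ also have length at least $5$.

Until the end of Section~\ref{sec:nopure} we work in $G_m$.
A \textbf{gate} is a neighbor of $h$, and a \textbf{guard} is a parent of $h$.
The guards are $v_0$, the $e_j$ and the $c_j$, and the only other gate is $q$.
Each ring vertex $v_i$ has a guard $g_i\in N[v_i]$, namely
\[
 g_{-1}=g_0=g_1=v_0,\qquad g_i=e_i\quad(2\le i\le n-2).
\]
The \textbf{index} $\iota(y)$ of a vertex $y\neq h$ is its subscript in the definition
of $G_m$, with $\iota(q)=\iota(z)=1$.
The \textbf{lag} of a pair $(i,j)$ is the residue of $j-i$ in $\{0,\dots,n-1\}$, and
the lag of $y$ from $i$ is the lag of $(i,\iota(y))$.
We use two facts without comment.
\begin{itemize}
\item The only edges of $G_m-h$ between different indices are $v_{j-1}\to v_j$ and
$v_{j-1}\to a_j$.
\item A vertex whose lag from $i$ lies between $1$ and $n-3$ is not a parent of $v_i$
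or of $g_i$.
\end{itemize}

\section{Safe positions}\label{sec:safe}
We begin under the following hypothesis, which Proposition~\ref{prop:decisive} then
proves for every $\delta$:
\begin{equation}\label{eq:D}
 W(u,w)\ge0\quad\text{for every edge }u\to w.\tag{D}
\end{equation}
For $y\ne h$, let $p_i(y)=g_i$ if $y$ is a gate, and $p_i(y)=v_i$ otherwise.
Call a pair $(i,j)$ \textbf{secure} if $p_i(y)\holds y$ for every $y$ of index $j$.
Let $R_0$ consist of
\begin{itemize}
\item the pairs with lag between $1$ and $m-2$, except for $(-1,0)$, and
\item the pairs $(i,j)$ with lag $m-1$ and $1\le j\le m-1$.
\end{itemize}

\begin{lmm}\label{lmm:track}
Assume \eqref{eq:D}.
Every pair in $R_0$ is secure.
If $W(v_0,v_m)\le0$, then $(1,m)$ is secure.
If $W(v_{m+1},v_0)\le0$, then $(m+1,0)$ is secure.
\end{lmm}
\begin{proof}
A follower can be pushed out of $R_0$ at two positions.
If one of them is not winning, then its mirror image is safe, and the follower heads
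for the mirror image.
Accordingly, let $R$ be $R_0$ together with
\begin{align*}
 R_1&=\{(j-m+1,j): m\le j\le n-1\} &&\text{if }W(v_0,v_m)\le0,\\
 R_2&=\{(m+1,0)\}\cup\{(j-m,j):1\le j\le m\} &&\text{if }W(v_{m+1},v_0)\le0.
\end{align*}
We apply Lemma~\ref{lmm:safe} to $S=\{(p_i(y),y):(i,\iota(y))\in R\}$.
Let $(i,j)\in R$, $\iota(y)=j$, $u=p_i(y)$ and $y'\in N[y]$.
If $y'=h$, then $u$ is a guard and \eqref{eq:D} applies.
Whenever $(i,\iota(y'))\in R$ we can take $u'=p_i(y')$, and this covers
$\iota(y')=j$.
Three cases remain.

\emph{Backward moves: $y'=v_{j-1}$.}
Here $(i,j-1)\in R$, with two exceptions.
If $j=i+1$, then $j\ne0$, so $y$ is not a gate and $u=v_i=y'$.
If $(i,j)=(-1,1)$, then $u=v_{-1}$ is a parent of $y'=v_0$.
In both cases $W(u,y')\ge0$.

\emph{Forward moves with $j\notin\{-1,0\}$.}
Neither $y$ nor $y'$ is a gate, so we can take $u'=v_{i+1}$ if $(i+1,j+1)\in R$.
This can fail in two ways.
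If $(i,j)=(0,m-1)$ and $R_1$ was not added, then $W(u,y')=W(v_0,v_m)>0$.
If $(i,j)=(0,m)$, then $R_2$ was added, and $W(u,y')=-W(v_{m+1},v_0)\ge0$.

\emph{Forward moves with $j\in\{-1,0\}$.}
Here $(i,j+1)\in R$, again with two exceptions.
If $(i,j)=(m+1,-1)$ and $R_2$ was not added, then $W(u,y')=W(v_{m+1},v_0)>0$.
If $(i,j)=(m,-1)$, then $R_1$ was added, and $W(u,y')=-W(v_0,v_m)\ge0$.
\end{proof}

\begin{cor}\label{cor:safe}
Assume \eqref{eq:D}.
If $(i,\iota(y))\in R_0$ and $u\in\{v_i,g_i\}$, then $C(u,y)\ge0$ and $W(u,y)\ge0$.
Moreover, $C(h,y)\ge0$ for every $y$.
\end{cor}
\begin{proof}
For the first claim, move to $p_i(y)$.
For the second, let $y\ne h$ have index $j$.
Every vertex of $N[y]$ is $h$ or has lag $2$, $3$ or $4$ from $j-3$.
Hence $g_{j-3}\holds y$.
\end{proof}

\begin{prop}\label{prop:decisive}
For every $\delta\in(0,1)$ and every edge $u\to w$ of $G_m$, we have
$W(u,w)\ge1-\delta^2$.
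In particular, $G_m$ is edge-decisive and \eqref{eq:D} holds.
Moreover,
\begin{equation}\label{eq:bound}
 W(u,y)\ge-\delta\qquad\text{whenever $u\ne z$ and $y$ is not a parent of $u$.}
\end{equation}
\end{prop}
\begin{proof}
We first derive both bounds from \eqref{eq:D}.
Let $\mu$ be the least of the values in \eqref{eq:bound}, attained at $(u,y)$, and
suppose that $\mu<-\delta$.
Then $y\ne u$, and $u\ne h$ by Corollary~\ref{cor:safe}.
That corollary also gives $W(h,\cdot)\ge-1$.
A player at a gate therefore secures $-\delta$ by moving to $h$, so $u$ is not a gate.

Each remaining $u\ne z$ has a child $u^+\ne z$ whose only parent is $u$.
Indeed, we can take $v_j^+=a_{j+1}$ for $1\le j\le6$, $v_j^+=v_{j+1}$ for
$7\le j\le n-1$, $a_j^+=b_j$ and $b_j^+=e_j$.
Let the player stay if $y$ is a child of $u$, and move to $u^+$ if $y\notin N[u]$.
In either case the chosen vertex has no parent in $N[y]$.
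So $\mu\ge\delta\mu$, a contradiction.
This proves \eqref{eq:bound}.

At an edge $u\to w$, let the player at $u$ stay if $u\ne z$, and move to $q$ if $u=z$.
The chosen vertex has no parent in $N[w]$, so \eqref{eq:bound} gives
$W(u,w)\ge1-\delta^2$.

Finally, let $f(\delta)$ be the minimum of $W$ over all edges.
It is continuous, and $f(\delta)\ge1-\delta/(1-\delta)>0$ for $\delta<1/2$.
We have shown that $f(\delta)\ge0$ implies $f(\delta)>0$.
So $f$ has no zero in $(0,1)$, and \eqref{eq:D} holds throughout.
\end{proof}

\section{Winning positions}\label{sec:win}
From now on $\delta$ is arbitrary.
In the attacks below, inequalities that are not explained follow from
edge-decisiveness, from $W(u,u)=0$, from Lemma~\ref{lmm:track} and
Corollary~\ref{cor:safe}, or from an earlier attack.
We first show that a player cannot hide at one of $e_2,\dots,e_7$.

\begin{lmm}\label{lmm:lane}
For $2\le j\le7$ we have $W(a_j,e_j)>0$.
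\end{lmm}
\begin{proof}
Call $w$ a \emph{refuge} if $W(w,y)\ge0$ for every $y$ that is not a parent of $w$.
If a refuge $w$ has a unique parent $u$, then $u$ is a refuge.
Indeed, $w\holds y$ for $y\notin N[u]$, and $W(u,y)\ge0$ if $y$ is $u$ or a child of
$u$.

Suppose that $W(e_j,a_j)\ge0$.
Lemma~\ref{lmm:safe} with $S=\{(e_j,y):y\notin N[b_j]\}$ then shows that $e_j$ is a
refuge.
Hence so are $b_j$, $a_j$ and $v_{j-1}$.
In particular $a_j$ holds $e_j$ and $b_j$, so $W(c_j,e_j)\ge0$ and $W(c_j,b_j)\ge0$.
Now $\att{v_{j-1}:v_j;\ c_j:h;\ b_j:e_j;\ a_j:b_j}$ is an attack at $(a_j,e_j)$, a
contradiction.
\end{proof}

\begin{lmm}\label{lmm:near}
The following hold.
\begin{enumerate}
\item[(a)] $W(v_{j-1},y)>0$ for every $j$ and every $y$ of index $j$.
\item[(b)] $W(e_i,y)>0$ for $2\le i\le7$ and every $y$ of index $i+1$ off the ring.
\item[(c)] $W(h,v_j)>0$ for $3\le j\le6$.
\end{enumerate}
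\end{lmm}
\begin{proof}
In (a), the cases $y=v_j$ and $y=a_j$ are edges.
The others follow from these attacks, in order.
The third attack uses Lemma~\ref{lmm:lane}.
\[
\begin{array}{lll}
 8\le j\le n-2\qquad & (v_{j-1},e_j)\qquad & \att{g_{j-1}:h;\ v_{j-1}:v_j;\ v_j:e_j}\\[3pt]
 2\le j\le 7 & (v_{j-1},c_j) & \att{g_{j-1}:h;\ v_{j-1}:a_j;\ a_j:c_j}\\
  & (v_{j-1},e_j) & \att{g_{j-1}:h;\ v_{j-1}:v_j;\ a_j:e_j,b_j}\\
  & (v_{j-1},b_j) & \att{v_{j-1}:a_j,e_j;\ a_j:b_j}\\[3pt]
 j=1 & (h,z) & \att{h:q;\ v_0:v_1;\ q:z}\\
  & (v_0,q) & \att{v_0:h;\ h:q,z}\\
  & (v_0,z) & \att{v_0:v_1;\ h:q,z}
\end{array}
\]
For (b), use $\att{e_i:h,v_i;\ v_i:*}$ and part (a).
For (c), use part (b) and the attack
\[
 \att{e_{j-1}:v_{j-1},e_j;\ e_j:v_j,a_{j+1};\ e_{j+1}:v_{j+1}}.\qedhere
\]
\end{proof}

Write $i\succ j$ if $(i,j)$ has lag between $1$ and $m-1$, or has lag $m$ and
$1\le j\le m$.
For distinct indices, exactly one of $i\succ j$ and $j\succ i$ holds.
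The next result shows in particular that this tournament decides who wins between any
two ring vertices.

\begin{prop}\label{prop:win}
Let $y\ne h$.
\begin{enumerate}
\item[(a)] Let $i\succ\iota(y)$.
If $y$ is a gate off the ring, assume also that $g_i\holds y$; this is automatic when
$(i,\iota(y))\in R_0$.
Then $W(v_i,y)>0$.
\item[(b)] If the lag of $y$ from $i$ lies between $2$ and $m-2$, then $W(g_i,y)>0$.
\item[(c)] If $y$ is not a guard, then $W(h,y)>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (b) for lag $\lambda$ follows from part (a) for lags at most $\lambda+1$, by the
attack $\att{g_i:h;\ v_i:*}$.
Part (c) follows from part (b) for lags $2$, $3$ and $4$, by moving to
$g_{\iota(y)-3}$.
So it is enough to prove (a) by induction on the lag $\lambda$, and we may use (c)
once $\lambda\ge6$.
The case $\lambda=1$ is Lemma~\ref{lmm:near}(a).

Let $2\le\lambda\le m$.
By Lemma~\ref{lmm:near}(c) if $\lambda\le5$, and by (c) otherwise,
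\begin{equation}\label{eq:hub}
 W(h,v_{\lambda+1})>0.
\end{equation}
Let $j=\iota(y)=i+\lambda$, and suppose for a contradiction that $W(v_i,y)\le0$.
The induction hypothesis gives
\begin{equation}\label{eq:closer}
 W(v_{i+1},y')>0\quad\text{for all $y'\in N[y]\setminus\{v_{i+1}\}$ of index $j-1$ or $j$.}
\end{equation}
To justify this we must check that $g_{i+1}\holds y'$ when $y'$ is a gate off the
ring.
Such a $y'$ has index $j\neq0$, and $(i+1,j)\in R_0$ unless $(i,j)=(0,m)$.
In that case $y'=e_m$ and $g_1=g_0$.
This guard holds $e_m$ by assumption if $y=e_m$, and by Lemma~\ref{lmm:track} if
$y=v_m$.

If $y$ is off the ring, it has no neighbor of index $j+1$.
By \eqref{eq:closer},
\begin{equation}\label{eq:att}
 \att{g_i:h;\ v_{i+1}:*;\ v_i:v_{i+1}}
\end{equation}
is then an attack at $(v_i,y)$.
This proves (a) for lag $\lambda$ and all $y$ off the ring.

Now let $y=v_j$.
Unless $(i,j)=(0,m)$, we have $i+1\succ j+1$.
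In particular, if the vertex $a_{j+1}$ exists, then $W(v_{i+1},a_{j+1})>0$ by the
previous paragraph.
We treat $i=0,-1,-2,\dots$ in turn.

For $i=0$, Lemma~\ref{lmm:track} gives $v_1\holds v_\lambda$.
By \eqref{eq:hub} and \eqref{eq:closer}, $\att{v_1:*;\ h:v_{\lambda+1};\ v_0:v_1}$ is
an attack at $(v_0,v_\lambda)$.

For $i\ne0$, we already know that $W(v_{i+1},v_{j+1})>0$, so \eqref{eq:att} is again
an attack.
Its first term is present only when $y=v_0$.
In that case $g_i\holds v_0$ by Lemma~\ref{lmm:track}, since $(i,0)\in R_0$ or
$i=m+1$.
\end{proof}

\begin{cor}\label{cor:off}
For $2\le j\le7$ we have $W(v_j,b_j)>0$.
Moreover, let $u$ be $a_i$, $b_i$, or $z$ (with $i=1$), and let $y\ne h$ be a non-gate
whose lag from $i$ lies between $1$ and $m-3$.
Then $W(u,y)>0$.
\end{cor}
\begin{proof}
For the first claim, move to $v_{j-1}$ and use Lemma~\ref{lmm:near}(a).
For the second we use Proposition~\ref{prop:win}.
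From $a_i$, move to $v_{i-1}$.
From $z$, use $\att{v_1:*;\ z:v_1}$.
From $b_i$, move to $e_i$.
The replies of lag at least $2$ are then covered by Proposition~\ref{prop:win}(b), and
those of lag $1$ off the ring by Lemma~\ref{lmm:near}(b).
The only other possible replies are $v_i$, which is a child of $e_i$, and $v_{i+1}$,
against which $e_i$ has the attack $\att{e_i:v_i;\ v_i:*}$.
\end{proof}

\section{No on-path pure equilibria}\label{sec:nopure}
We first show that the players cannot be adjacent along a saddle sequence, and then
that they cannot keep each other in check from two guards.

\begin{lmm}\label{lmm:adjacent}
In a saddle sequence of $G_m$, the vertices $x_t$ and $y_t$ are not adjacent for any
$t\ge1$.
\end{lmm}
\begin{proof}
Suppose by symmetry that $(x_t,y_t)=(u,w)$ with $u\to w$, and put $y=y_{t-1}$.
Since $w$ is a best reply to $u$,
\begin{equation}\label{eq:best}
 W(u,y')\ge W(u,w)>0\qquad\text{for all }y'\in N[y].
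\end{equation}
Thus $u\notin N[y]$, and $y$ is a neighbor of $w$ other than $u$.

If $w=h$, then $u$ is the only guard in $N[u]$.
The move from $y$ to $h$ shows that $W(u,y)\le\delta W(u,h)$, against
\eqref{eq:best}.
So $w\ne h$.

Let $y'=y$ if $y\ne z$, and otherwise let $y'$ be the neighbor of $z$ other than $w$.
Then $y'\ne z$ and $y'$ is not adjacent to $u$.
By \eqref{eq:bound} and \eqref{eq:best} we get $W(u,w)\le\delta$, so $C(u,w)<0$.
By Corollary~\ref{cor:safe}, this excludes the edge $h\to q$, the edges
$v_{j-1}\to a_j$, and all ring edges except $v_{-1}\to v_0$.

If $u$ is not a guard, then $W(u,h)<0$, so $h\notin N[y]$.
This excludes the edges $v_j\to e_j$, $a_j\to c_j$ and $a_j\to b_j$.
For $b_j\to e_j$ it leaves only $y=v_j$, but $W(b_j,v_j)<0$.
For $q\to z$ and $z\to v_1$ it leaves only $y\in\{v_1,v_2,a_2\}$.
Such a $y$ is adjacent to a guard $y'$.
As $N[u]$ contains no guard, the move to $h$ gives $W(y',u)\ge0$, against
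\eqref{eq:best}.

The edges $v_{-1}\to v_0$ and $e_j\to v_j$ remain.
The sequence cannot continue from these positions, because in their local games every
column has a positive entry and every row has a nonpositive entry.
At $(v_{-1},v_0)$, every vertex of $N[v_0]$ has a parent in $N[v_{-1}]$.
The rows $v_{-1}$ and $v_0$ contain a zero, and $W(v_{-2},h)<0$.
At $(e_j,v_j)$, the row $b_j$ is positive in the column $e_j$, and the row $h$ is
positive in all other columns.
The rows $e_j$ and $v_j$ contain a zero, while $W(h,e_j)<0$ and $W(b_j,v_{j-1})<0$.
\end{proof}

\begin{lmm}\label{lmm:guards}
There are no guards $g,g'$ with $g\holds g'$ and $g'\holds g$.
\end{lmm}
\begin{proof}
Suppose there are.
No vertex holds itself, since every vertex has a parent.
Also $e_j$ does not hold $c_j$, by Lemma~\ref{lmm:lane}.
So the indices $i=\iota(g)$ and $k=\iota(g')$ differ, and we may assume $i\succ k$.
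If $g=g_i$, then $W(v_i,g')>0$ by Proposition~\ref{prop:win}(a), against $g'\holds g$.
Hence $g=c_i$, where $2\le i\le7$ and $i<k\le i+m-1$.

If $k\le i+m-3$, then $\att{c_i:h;\ v_{i-1}:*}$ is an attack at $(a_i,g')$, against
$g'\holds c_i$.
So $k\in\{i+m-2,\,i+m-1\}$ and $g'=e_k$.
Put $l=k+1$.
Then $l\succ i-1$, and $10\le k<l\le n-2$.

\emph{Case 1: $W(v_l,b_i)\ge0$.}
Since also $W(v_l,v_{i-1})>0$, Lemma~\ref{lmm:safe} applies to
$\{(v_l,a_i),(e_l,c_i)\}$ and gives $e_l\holds c_i$.
The same argument applies with $i+m$ in place of $l$, because $i+m\succ i$ and
$i+m\succ i-1$.
By Proposition~\ref{prop:win}(a), $W(v_{i+m},\cdot)$ is therefore positive on
$N[a_i]=\{v_{i-1},a_i,b_i,c_i\}$.
It follows that $W(v_l,a_i)>0$ and $W(v_l,c_i)>0$.
This is immediate if $l=i+m$, and otherwise we use the attack
$\att{e_l:h;\ v_{i+m}:*}$.
Since $e_k\holds c_i$, we obtain the attack $\att{e_k:h;\ v_l:a_i,c_i}$ at
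$(v_k,c_i)$.
This contradicts $c_i\holds e_k$.

\emph{Case 2: $W(b_i,v_l)>0$.}
Then $l\ne i+m$, so $k=i+m-2$.
By Proposition~\ref{prop:win}(b), the move from $b_i$ to $e_i$ gives $W(b_i,e_k)>0$
and $W(b_i,v_{k-1})>0$.
Lemma~\ref{lmm:safe} with $S=\{(b_i,v_k)\}$ now gives $W(b_i,v_k)\ge0$.
Since $c_i\holds e_k$ and $i-1\succ k$, we obtain the attack
$\att{c_i:h;\ b_i:e_k;\ v_{i-1}:v_k}$ at $(a_i,e_k)$.
This contradicts $e_k\holds c_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lmm:reduce} and Proposition~\ref{prop:decisive}, it suffices to show
that there is no saddle sequence.
Suppose there is one, and discard its first position.
Lemma~\ref{lmm:adjacent} gives $W(x_t,y_t)=\delta W(x_{t+1},y_{t+1})$ for all $t$.
Since $W$ is bounded,
\begin{equation}\label{eq:zero}
 W(x_t,y_t)=0,\qquad x_{t+1}\holds y_t,\qquad y_{t+1}\holds x_t\qquad\text{for all }t.
\end{equation}
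Each step below also applies with the players exchanged.

\paragraph{Nobody visits the hub}
If $x_t=h$, then $y_t=h$, because $W(h,y)\ne0$ for $y\ne h$.
But no vertex of $N[h]$ holds $h$.
The vertices $h$ and $q$ have parents in $N[h]$, and a guard $g$ of index $j$ has
$W(g_{j-2},g)>0$ by Proposition~\ref{prop:win}(b).

\paragraph{Nobody visits a gate}
If $y_t$ is a gate, then $W(x_{t+1},h)\ge0$, so $x_{t+1}$ is a guard.
In the same way $y_{t+2}$ and $x_{t+3}$ are guards.
Distinct guards are at distance at least $3$ in $G_m-h$, so $x_{t+3}=x_{t+1}$.
By \eqref{eq:zero}, the guards $x_{t+1}$ and $y_{t+2}$ hold each other, against
Lemma~\ref{lmm:guards}.

The players are thus confined to $z$, $v_1,\dots,v_{n-1}$, the $a_j$ and the $b_j$.
These vertices induce a tree directed away from $z$.

\paragraph{The players never have the same index}
If $x_t=y_t=u$, both next vertices lie in $N[u]$ and hold $u$, so both are the parent
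of $u$ in the tree.
The players would then climb the tree forever, which is impossible.
The other nonadjacent pairs with equal indices are $\{b_j,v_j\}$ and $\{a_j,v_j\}$.
The first has nonzero value by Corollary~\ref{cor:off}.
If $(x_t,y_t)=(a_j,v_j)$, then $W(y_{t+1},v_{j-1})\ge0$, which forces
$y_{t+1}=v_{j-1}$ by Proposition~\ref{prop:win}(a).
Then $W(x_{t+1},v_{j-1})=0$ forces $x_{t+1}=v_{j-1}$, and the players coincide.

\paragraph{The remaining positions}
Suppose that $i=\iota(x_t)\succ\iota(y_t)$.
Since $W(x_t,y_t)=0$, Proposition~\ref{prop:win}(a) shows that $x_t$ is off the ring.
So $1\le i\le7$, and the lag of $y_t$ from $i$ is at most $m-1$.
Corollary~\ref{cor:off} then gives $y_t\in\{v_{i+m-2},v_{i+m-1}\}$.
As $i+m-2\ge9$, this player cannot reach an index between $1$ and $7$ in one move.
So the players keep these roles at all later times, and $i$ does not change.

Since $i+m\succ i$, we have $W(v_{i+m},x_{t+1})>0$.
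So $x_{t+1}$ does not hold $v_{i+m-1}$, and $y_t=v_{i+m-2}$.
Likewise $y_{t+1}=v_{i+m-2}$, and this vertex must hold $x_t$.
But $x_t$ has a neighbor $u$ with $W(u,v_{i+m-2})>0$.
By Proposition~\ref{prop:win} we can take $u=v_{i-1}$ if $x_t=a_i$, $u=e_i$ if
$x_t=b_i$, and $u=v_1$ if $x_t=z$.
This contradiction completes the proof.
\end{proof}

\section{Graphs whose small cycles are faces}\label{sec:faces}
In Figure~\ref{fig:G}, the $5$-cycle $v_0v_1a_2c_2h$ separates $q$ and $z$ from the
other vertices off that cycle.
We show that a planar counterexample cannot avoid separating small cycles.

\begin{thm}\label{thm:faces}
Let $G$ be a strongly connected oriented graph of girth at least $4$, embedded in a
surface so that every undirected cycle of length $4$ or $5$ is the boundary walk of a
face.
Then $G$ has a WT equilibrium for every $\delta\in(0,1)$.
\end{thm}
\begin{proof}
Say that $c$ \emph{threatens} $w$ if $N[c]$ contains a parent of $w$.
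For $U\subseteq V$, a vertex $p\in U$ is \emph{cornered by $c$} if $c\in V\setminus
N[p]$ and $c$ threatens every vertex of $N[p]\cap U$.
Start with $U=V$, and delete cornered vertices from $U$ one at a time until none is
left.
We claim that at every stage each vertex of $U$ has a parent in $U$.

Consider the first stage at which some $w\in U$ has lost all its parents.
Each parent $p$ of $w$ was cornered by some $c$ while $w$ was in $U$.
So $c$ is adjacent to a parent $s$ of $p$, and $N[c]$ contains a parent $p'\ne p$ of
$w$.
Since $G$ has no triangle, $w,p,s,c,p'$ is a $5$-cycle, or a $4$-cycle if $c=p'$.
It bounds a face $F(p)$, so the edges $wp$ and $wp'$ are consecutive around $w$.

Cut the cyclic order of the edges at $w$ at an edge to a child of $w$.
In the resulting linear order, the map $p\mapsto p'$ moves every parent by one place.
Hence two parents $p,p'$ are mapped to each other.
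As $w$ has degree at least $3$, there is only one corner between $wp$ and $wp'$, so
$F(p)=F(p')$.
Call this face $F$, and let $s,c$ and $s',c'$ be the vertices chosen for $p$ and $p'$.
If $F$ has length $4$, then $s=s'$ and $c=p'$, so $s\to c$.
If $F$ has length $5$, then $c=s'$ and $c'=s$.
After exchanging $p$ and $p'$ if necessary, we again have $s\to c$.

In a triangle-free graph no vertex threatens its own parent.
So $s$ was already outside $U$ when $p$ was deleted.
At that time $p$ still had a parent $d\in U$, so $d\ne s$, and $N[c]$ contains a
parent $d'$ of $d$.
Then $c,s,p,d,d'$ is a $5$-cycle, or a $4$-cycle if $d'=c$.
It bounds a face $F'$, and $F'\ne F$ because $F'$ contains the edge $pd$.
Both faces have a corner at $s$ between the edges $sp$ and $sc$, so $s$ has degree
$2$.
Both of these edges leave $s$, which contradicts strong connectivity.
This proves the claim.

By the claim, $U$ never has exactly one element.
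So the final set $U$ is nonempty, and it contains a directed cycle.
Let $S$ be the set of pairs $(u,y)$ such that $u\in U$ and $y$ does not threaten $u$.
If $(u,y)\in S$ and $y'\in N[y]$, then $y'$ is not a parent of $u$.
If $y'=u$, then $W(u,y')=0$.
If $y'$ is a child of $u$, then $(u,y')\in S$.
Otherwise $(u',y')\in S$ for some $u'\in N[u]$, because $u$ is not cornered.
By Lemma~\ref{lmm:safe}, $u\holds y$ for all $(u,y)\in S$.

In particular $p\holds u$ for every edge $p\to u$ of a directed cycle in $U$, so
$(p,p)$ is a saddle point at $(u,u)$.
Let both players use these moves at these positions, and optimal mixed moves
elsewhere.
When they start together on the cycle, this is a WT equilibrium.
\end{proof}

In a triangle-free plane graph, cycles of length $4$ or $5$ have no chords.
Each of them therefore bounds a face unless it is \emph{separating}, that is, has
vertices on both sides.

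\begin{cor}
Every strongly connected plane oriented graph of girth at least $4$ with no separating
cycle of length $4$ or $5$ has a WT equilibrium for every $\delta\in(0,1)$.
\end{cor}

\begin{thebibliography}{SQTG17}

\bibitem[AHK98]{AHK}
L.~de~Alfaro, T.~A. Henzinger and O.~Kupferman.
Concurrent reachability games.
In \emph{Proceedings of the 39th Annual Symposium on Foundations of Computer Science},
1998.

\bibitem[AOR24]{AOR}
F.~Arthaud, E.~Orzech and M.~Rinard.
Edge-dominance games on graphs.
arXiv:2407.07785, 2024.

\bibitem[BFG+13]{BFG}
A.~Bonato, S.~Finbow, P.~Gordinowicz, A.~Haidar, W.~B. Kinnersley, D.~Mitsche,
P.~Pra{\l}at and L.~Stacho.
The robber strikes back.
arXiv:1308.2843, 2013.

\bibitem[NW83]{NW}
R.~Nowakowski and P.~Winkler.
Vertex-to-vertex pursuit in a graph.
\emph{Discrete Mathematics} 43 (1983), 235--239.

\bibitem[Qui78]{Qui}
A.~Quilliot.
\emph{Jeux et points fixes sur les graphes}.
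Th\`ese de 3\`eme cycle, Universit\'e de Paris VI, 1978.

\bibitem[Sha53]{Sha}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences} 39 (1953), 1095--1100.

\bibitem[SQTG17]{SQTG}
E.~Slettnes, C.~J. Quines, S.-F. Tsai and J.~Geneson.
Variations of the cop and robber game on graphs.
arXiv:1710.11352, 2017.

\end{thebibliography}
\end{document}
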